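# A logarithmic approximation for rooted $k$-connectivity in quasi-bipartite digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding a cheapest subgraph of a digraph that has $k$ edge-disjoint paths from a root $r$ to each node of a terminal set $T$. For quasi-bipartite digraphs, in which every edge meets $T\cup\{r\}$, Chan et al. obtained ratio $O(\log k\log|T|)$. Nutov obtained ratio $4H(k)(1+\ln|T|)$, where $H(k)$ is the $k$th harmonic number, and extended it to covering $T$-intersecting supermodular functions with maximum value $k$.

We remove the dependence on $k$. For quasi-bipartite digraphs we give a deterministic algorithm with ratio $12(1+\ln|T|)$ relative to the cut relaxation. Unless P = NP, this is optimal up to a constant factor for every $k$. Given a separation oracle, the same ratio holds for the set function problem when the function does not depend on the non-terminal heads of edges. Under Nutov's hypotheses alone we obtain ratio $O(\log^2|T|)$.

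## 1 Introduction

Throughout, graphs are directed and may have parallel edges, and costs are nonnegative rationals. Our main problem is also known as $k$-Connected Directed Steiner Tree.

> **Min-Cost Rooted Subset $k$-Edge-Connection**
> *Input:* A graph $G=(V,E)$ with edge costs $c$, terminals $T\subset V$, a root $r\notin T$, and an integer $k$.
> *Output:* A cheapest subgraph in which every $t\in T$ is reached from $r$ by $k$ edge-disjoint paths.

The graph is **quasi-bipartite** if each of its edges has an end in $T\cup\{r\}$. Frank [5] solved the problem exactly when all positive cost edges enter $T$. Chan, Laekhanukit, Wei and Zhang [2] gave ratio $O(\log k\log|T|)$ for quasi-bipartite graphs. Nutov [13] proved the explicit ratio $4H(k)(1+\ln|T|)$ in a more general framework, which we now recall.

Let $f$ be a nonnegative integer set function on $V$. A set $A$ is **positive** if $f(A)>0$. The function is **positively $T$-intersecting supermodular** if
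$$f(A)+f(B)\le f(A\cap B)+f(A\cup B)$$
for all positive sets $A,B$ that share a terminal. We include in this definition the requirement, implicit in [13], that every positive set contains a terminal.

An edge $uv$ **covers** $A$ if $v\in A$ and $u\notin A$. We write $d_J(A)$ for the number of edges of $J$ that cover $A$, and call $J$ a **cover of $f$** if $d_J(A)\ge f(A)$ for all $A$.

> **Min-Cost Set Function Edge Cover**
> *Input:* A graph $G=(V,E)$ with edge costs $c$, and a set function $f$ that $E$ covers.
> *Output:* A cheapest cover $J\subseteq E$ of $f$.

The value of the cut relaxation is
$$\tau=\min\Big\{c\cdot x:\ x\in[0,1]^E,\ \sum_{e\text{ covers }A}x_e\ge f(A)\ \text{ for all }A\subseteq V\Big\}.$$

Let $R$ be the set of nodes that lie in no positive set. The graph is **$f$-quasi-bipartite** if every edge has an end in $T\cup R$. Loops and edges with head in $R$ cover no positive set, so we assume there are none. The main theorem of [13] gives ratio $4H(\max(f))(1+\ln|T|)$ for positively $T$-intersecting supermodular $f$ and $f$-quasi-bipartite $G$.

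Call a node $v$ **neutral** if $f(A\cup\{v\})=f(A)$ for all $A$. Our main algorithm accesses $f$ through the following separation oracle.

**Assumption 1.** *A node $r\in R$ is given. For any graph with nonnegative edge capacities on a node set $U\supseteq V$, one can find in polynomial time a set $A\subseteq U$ whose entering capacity is less than $f(A\cap V)$, or determine that there is none.*

**Theorem 1.** *Let $f$ be positively $T$-intersecting supermodular, let $G$ be $f$-quasi-bipartite, and suppose that the head of every edge is a terminal or a neutral node. Under Assumption 1, a cover of $f$ of cost at most $12(1+\ln|T|)\,\tau$ can be computed in deterministic polynomial time.*

**Corollary 1.** *On quasi-bipartite graphs, Min-Cost Rooted Subset $k$-Edge-Connection has a deterministic $12(1+\ln|T|)$-approximation relative to the cut relaxation. The same holds if edges with no end in $T\cup\{r\}$ are allowed, provided that they have cost zero and are not incident to the head of a positive cost edge.*

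To derive the corollary, delete the edges entering $r$. Let $E_0$ consist of the zero cost edges that are not incident to a non-terminal head of a positive cost edge. Write $z^+=\max\{z,0\}$ and put
$$f(A)=\begin{cases}(k-d_{E_0}(A))^+&\text{if }A\cap T\ne\emptyset\text{ and }r\notin A,\\ 0&\text{otherwise.}\end{cases}$$
By Menger's theorem, the task is to cover $f$ with edges of $E\setminus E_0$. The function $f$ is positively $T$-intersecting supermodular because $d_{E_0}$ is submodular. Every edge of $E\setminus E_0$ meets $T\cup\{r\}$. A non-terminal head of such an edge meets no edge of $E_0$, so it is neutral. Assumption 1 amounts to $|T|$ minimum cut computations.

The problem contains Set Cover for every $k$: take the usual instance for $k=1$ and add $k-1$ zero cost edges from $r$ to each terminal. Hence ratio $(1-\epsilon)\ln|T|$ is NP-hard to achieve [4]. Together with Corollary 1, the same reduction shows that the integrality gap on quasi-bipartite graphs is $\Theta(\log|T|)$ for every $k$.

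Corollary 1 includes all instances considered in [2]. Theorem 1 does not include all instances considered in [13], where neutrality is not required and a different oracle is used. In that generality we also remove the dependence on $\max(f)$, but with a weaker bound. Let $f^I(A)=(f(A)-d_I(A))^+$ denote the residual function of an edge set $I$.

**Theorem 2.** *Let $f$ be positively $T$-intersecting supermodular and let $G$ be $f$-quasi-bipartite. Assume, as in [13], that the inclusion-minimal maximizers of $f^I$ can be found in polynomial time for every edge set $I$. Then Min-Cost Set Function Edge Cover admits ratio $O(\log^2|T|)$.*

We do not know whether ratio $O(\log|T|)$ is achievable under the hypotheses of Theorem 2.

The algorithms of [2, 13] lower the maximum requirement one unit at a time, which is the source of the factor $H(k)$. Our algorithm for Theorem 1 handles all units together. It first buys a set of edges after which the requirements of any one terminal inside any region can be met cheaply. It then solves exactly an auxiliary instance of Frank's problem. The dual of that instance splits into single-terminal problems, and each terminal lies in the regions of only $O(\log|T|)$ of them.

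We use several known ideas. Besides Frank's theorem [5], these are the heavy path decomposition of Sleator and Tarjan [15] and Wolsey's greedy algorithm for submodular cover [16]. Submodular cover was applied to flow requirements by Bar-Ilan, Kortsarz and Peleg [1]. Our greedy algorithm fills a sequence of bins in order, an idea taken from the sparse certificates of Nagamochi and Ibaraki [12] and from Karger's packing of matroid bases [10].

We close with some related work. For $k=1$, ratio $O(\log|T|)$ on quasi-bipartite graphs is due to Hibi and Fujito [8]. Friggstad, Könemann and Shadravan [6] proved the corresponding integrality gap bound. On general graphs, ratio $O(|T|^\epsilon)$ is known for $k=1$ [3], while for large $k$ the problem is hard to approximate within a power of $k$ [11]. The undirected problem admits ratio 2 [9].

## 2 Covering in two stages (Theorem 1)

In Sections 2 and 3 we work under the hypotheses of Theorem 1. Put
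$$q=|T|,\qquad h=\lfloor\log_2q\rfloor+1,\qquad \beta=2(1+\ln q+h\ln2).$$
For $I\subseteq E$, let $c^I$ be obtained from $c$ by setting the costs of the edges in $I$ to zero.

For $t\in T$ and $M\subseteq T$ define
$$f_{t,M}(A)=\begin{cases}f(A)&\text{if }t\in A\text{ and }A\cap T\subseteq M,\\0&\text{otherwise.}\end{cases}$$
Let $\lambda_t(M,c)$ be the minimum $c$-cost of a cover of $f_{t,M}$; it is zero if $t\notin M$. In the connectivity problem, for $t\in M$, this is the cost of $k$ edge-disjoint paths to $t$ from $\{r\}\cup(T\setminus M)$.

The next section proves the following two lemmas.

**Lemma 1.** *One can compute in polynomial time a set $S\subseteq E$ and weights $\omega,\varepsilon:T\to\mathbb R_{\ge0}$ with $c(S)\le\beta\tau$, $\ \omega(T)\le2\beta\tau/h$ and $\varepsilon(T)\le\tau$, such that*
$$\lambda_t(M,c^S)\le\omega(M)+\varepsilon(t)\qquad\text{for all }t\in T,\ M\subseteq T.$$

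**Lemma 2.** *For any costs $c$, one can compute in polynomial time a cover $J$ of $f$ with the following property. There are distinct terminals $t_1,\dots,t_m$ and sets $M_1,\dots,M_m\subseteq T$, with each terminal in at most $h$ of these sets, such that*
$$c(J)\le\sum_{i=1}^m\lambda_{t_i}(M_i,c).$$

The algorithm applies them in turn.

> **Algorithm 1**
> 1. Compute $S$ as in Lemma 1.
> 2. Compute $J$ as in Lemma 2, for the costs $c^S$.
> 3. Return $S\cup J$.

The output covers $f$, and its cost is
$$c(S)+c^S(J)\le\beta\tau+\sum_{i=1}^m\big(\omega(M_i)+\varepsilon(t_i)\big)\le\beta\tau+h\,\omega(T)+\varepsilon(T)\le(3\beta+1)\tau .$$
Since $h\ln2\le\ln q+\ln2$, we have $3\beta+1\le12\ln q+7+6\ln2<12(1+\ln q)$. Theorem 1 follows.

## 3 Proof of Lemmas 1 and 2

### 3.1 Roadmap of the proof

Here we describe the constructions and derive Lemmas 1 and 2 from Lemmas 3–8. Section 3.2 treats the running time, and Section 3.3 states and proves Lemmas 3–8.

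**(A) Duality.** **Lemma 3** is Frank's integrality theorem in the form we need. **Lemma 4** uses it to express $\lambda_t(M,c)$ as a maximum over node potentials.

**(B) A measure of progress for each terminal.** The **owner** of an edge is its head if the head is a terminal, and its tail otherwise. Since $G$ is $f$-quasi-bipartite, every owner lies in $T\cup R$. For $M\subseteq T$, let $E(M)$ be the set of edges whose owner is in $M$. For $I\subseteq E$ define
$$\rho_t(M,I)=\lambda_t\big(M,c^{I\setminus E(M)}\big)-c\big(I\cap E(M)\big),\qquad g_t(I)=\max_{M\subseteq T}\rho_t(M,I).$$
Thus an edge of $I$ is free if it is owned outside $M$, and earns a rebate equal to its cost if it is owned inside $M$. **Lemma 5** shows that $g_t$ is nonincreasing and supermodular, and that adding an edge $e$ lowers it by at most $c(e)$.

**(C) A greedy choice that survives deletions.** **Lemma 6** finds multiplicities $\mu:E\to\mathbb Z_{\ge0}$ with support $S$, and weights $\varepsilon\ge0$, such that
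$$\sum_{e\in E}\mu(e)c(e)\le\beta\tau,\qquad\varepsilon(T)\le\tau,\tag{1}$$
$$g_t(S\setminus Z)\le\varepsilon(t)+\frac2h\sum_{e\in Z}\mu(e)c(e)\qquad\text{for all }t\in T,\ Z\subseteq E.\tag{2}$$
Set $\omega(u)=\frac2h\sum_{e\in E(\{u\})}\mu(e)c(e)$. By (1), $c(S)\le\beta\tau$ and $\omega(T)\le2\beta\tau/h$. For $I=S\setminus E(M)$, inequality (2) gives
$$\lambda_t(M,c^S)\le\lambda_t(M,c^I)=\rho_t(M,I)\le g_t(I)\le\varepsilon(t)+\omega(M).$$
This proves Lemma 1.

**(D) An auxiliary instance.** Let $W$ be the set of non-terminal heads of edges. The nodes of $W$ are neutral and lie outside $T\cup R$, so no edge has both ends in $W$. Every edge that does not enter $W$ has its head in $T$. Let $K$ be the set of edges with no end in $W$.

Obtain $V'$ from $V$ by adding a node $w_e$ for each $e\in E\setminus K$. Define a set $F$ of fixed edges, one for each edge of $E\setminus K$:

- for $e=us$ with $s\in W$, the edge $uw_e$;
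- for $a=sv$ with $s\in W$, the edge $w_av$.

For every pair $e=us$, $a=sv$ with the same $s\in W$, create a **link** $w_ew_a$ of cost $c(e)+c(a)$. The graph $G'$ on $V'$ consists of the links, with unbounded capacity, and the edges of $K$, with capacity 1 and their original costs.

Call $A\subseteq V'$ **closed** if $w_a\in A$ implies $v\in A$ for every edge $a=sv$ with $s\in W$. Define
$$f'(A)=\begin{cases}(f(A\cap V)-d_F(A))^+&\text{if $A$ is closed,}\\0&\text{otherwise.}\end{cases}$$
**Lemma 7** shows that Lemma 3 applies to $(G',f')$, and that an optimal solution of this instance yields a cover $J$ of $f$ of no greater cost.

**(E) Splitting the dual into chains.** The auxiliary instance has an optimal dual solution whose support forms a forest under inclusion. **Lemma 8** splits this forest into heavy paths and bounds the contribution of each path by a term $\lambda_{t_i}(M_i,c)$. Together with (D), this proves Lemma 2.

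### 3.2 Implementation

The algorithm has to evaluate $g_t$ and to solve the auxiliary instance.

By Lemma 3, the cut relaxations for $f_{t,M}$ and for $f'$ are integral. Optimal vertices can therefore be found in polynomial time, given separation oracles [7]. To separate a vector $x$, apply Assumption 1 with capacities $x$ and some extra edges. Since $\max(f)\le|E|$, an extra edge $uv$ of capacity $|E|$ rules out all sets that contain $v$ but not $u$.

- For $f_{t,M}$, add such edges from $t$ to all other nodes, and from $r$ to all nodes of $T\setminus M$.
- For $f'$, add such an edge $vw_a$ for each $a=sv$ with $s\in W$, and add $F$ with unit capacities.

Thus we can solve the auxiliary instance and evaluate $\rho_t(M,I)$. By Lemma 5(i) with $I=I'$, the function $M\mapsto\rho_t(M,I)$ is supermodular. Hence $g_t(I)$ is computed by submodular function minimization [7]. The greedy algorithm of Lemma 6 has at most $qh|E|$ iterations, each using $O(qh|E|)$ such evaluations.

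### 3.3 Proofs of the lemmas

A set family is **$T$-laminar** if any two members that share a terminal are nested. For weights $y\ge0$ on node sets, let $y(e)$ be the total weight of the sets that $e$ covers. The next lemma is essentially due to Frank [5]. We recall its proof because we need the structure of the dual.

**Lemma 3.** *Let $p$ be a positively $T$-intersecting supermodular function on the nodes of a graph with costs $c$ and capacities $b_e\in\{1,\infty\}$. Suppose that any two positive sets containing the head of the same edge share a terminal, and that the polyhedron*
$$Q=\Big\{x:\ 0\le x\le b,\ \sum_{e\text{ covers }A}x_e\ge p(A)\text{ for all }A\Big\}$$
*is nonempty. Then $Q$ is integral, and $\min\{c\cdot x:x\in Q\}$ equals the maximum of*
$$D(y)=\sum_Ay_A\,p(A)-\sum_{e:\,b_e=1}(y(e)-c(e))^+$$
*over all $y\ge0$ with $y(e)\le c(e)$ whenever $b_e=\infty$. Some optimal $y$ is supported on a $T$-laminar family of positive sets.*

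*Proof.* The equality is LP duality. Fix the total weight of some optimal $y$. Among optimal solutions with this total weight, take one that maximizes $\sum_Ay_A|A|^2$.

Suppose two positive sets $A,B$ in its support share a terminal and are not nested. Move a small equal weight from each of $A,B$ to each of $A\cap B,A\cup B$. No $y(e)$ increases and $D(y)$ does not decrease, but $\sum_Ay_A|A|^2$ increases. This is a contradiction. Discarding the non-positive sets therefore leaves an optimal solution with $T$-laminar support.

The members of the support that contain a given member share a terminal, so they form a chain. Hence the support is a rooted forest under inclusion. The members covered by one edge all contain its head, so they are nested, and they are consecutive in the forest. Thus the constraints of the support form a network matrix. It follows that for integral $c$ the dual has an integral optimum. The system is totally dual integral, and so $Q$ is integral [14]. ∎

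A **$(t,M)$-potential** is a function $\pi:V\to\mathbb R_{\ge0}$ that attains its maximum at $t$ and vanishes on $R\cup(T\setminus M)$. Its **level sets** are $A_\theta=\{v:\pi(v)>\theta\}$ for $\theta\ge0$. For $e=uv$ put $\partial\pi(e)=(\pi(v)-\pi(u))^+$. This is the measure of the set of $\theta$ for which $e$ covers $A_\theta$. Define
$$\hat f(\pi)=\int_0^\infty f(A_\theta)\,d\theta,\qquad \mathrm{val}_c(\pi)=\hat f(\pi)-\sum_{e\in E}(\partial\pi(e)-c(e))^+ .$$
The following lemma completes part **(A)**.

**Lemma 4.** *Every $(t,M)$-potential $\pi$ and every cover $Z\subseteq E$ of $f_{t,M}$ satisfy*
$$\mathrm{val}_c(\pi)\le\sum_{e\in Z}\min\{\partial\pi(e),c(e)\}.\tag{3}$$
*Moreover, $\lambda_t(M,c)$ is the maximum of $\mathrm{val}_c(\pi)$ over all $(t,M)$-potentials. The maximum is attained by a potential whose nonempty level sets are all positive.*

*Proof.* A nonempty level set contains $t$ and has all its terminals in $M$. Hence $f(A_\theta)\le d_Z(A_\theta)$ for all $\theta$. Integrating gives $\hat f(\pi)\le\sum_{e\in Z}\partial\pi(e)$, and (3) follows. In particular, $\mathrm{val}_c(\pi)\le\lambda_t(M,c)$.

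All positive sets of $f_{t,M}$ contain $t$. So Lemma 3 applies to $f_{t,M}$ with unit capacities, and it gives an optimal dual $y$ supported on a chain of positive sets. Put $\pi(v)=\sum_{A\ni v}y_A$. This is a $(t,M)$-potential whose nonempty level sets are the members of the chain, and $\partial\pi(e)=y(e)$. Therefore $\mathrm{val}_c(\pi)=D(y)=\lambda_t(M,c)$. ∎

We turn to part **(B)**. Let $x^*$ be an optimal solution of the cut relaxation for $f$, so $c\cdot x^*=\tau$. Write $\Delta_t(I,e)=g_t(I)-g_t(I\cup\{e\})$.

**Lemma 5.** *The following hold for every $t\in T$.*

*(i) For all $M,M'\subseteq T$ and $I,I'\subseteq E$,*
$$\rho_t(M,I)+\rho_t(M',I')\le\rho_t(M\cap M',I\cup I')+\rho_t(M\cup M',I\cap I').$$

*(ii) The function $g_t$ is nonnegative and supermodular, and $0\le\Delta_t(I,e)\le c(e)$ for all $I$ and $e$.*

*(iii) $g_t(I)\le\sum_{e\in E}x^*_e\,\Delta_t(I,e)$ for all $I\subseteq E$.*

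*Proof.* For a $(t,M)$-potential $\pi$ and an edge $e=uv$, put
$$\varphi_e(\pi,M)=\begin{cases}c(e)&\text{if }e\in E(M),\\ \min\{\pi(v),c(e)\}&\text{otherwise.}\end{cases}$$
If $e\notin E(M)$, then its owner lies in $R\cup(T\setminus M)$. So $\pi$ vanishes at one end of $e$, and hence $\partial\pi(e)=\pi(v)$. This has two consequences. First, for every edge,
$$\min\{\partial\pi(e),c(e)\}\le\varphi_e(\pi,M)\le c(e).\tag{4}$$
Second, setting the cost of an edge $e\notin E(M)$ to zero lowers $\mathrm{val}_c(\pi)$ by exactly $\varphi_e(\pi,M)$. By Lemma 4,
$$\rho_t(M,I)=\max_\pi\Big(\mathrm{val}_c(\pi)-\sum_{e\in I}\varphi_e(\pi,M)\Big),\tag{5}$$
where $\pi$ ranges over the $(t,M)$-potentials, and some maximizer has all its nonempty level sets positive.

(i) Let $\pi$ and $\pi'$ be such maximizers for $(M,I)$ and $(M',I')$. Their pointwise minimum $\pi_\wedge$ is a $(t,M\cap M')$-potential, and their pointwise maximum $\pi_\vee$ is a $(t,M\cup M')$-potential.

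At each $\theta$, either one of the level sets of $\pi,\pi'$ is empty, or both are positive and contain $t$. The supermodular inequality holds for them in both cases. Hence
$$\hat f(\pi)+\hat f(\pi')\le\hat f(\pi_\wedge)+\hat f(\pi_\vee).$$
For $e=uv$, the term $(\partial\pi(e)-c(e))^+$ is a convex function of $\pi(v)-\pi(u)$. The two differences for $\pi_\wedge,\pi_\vee$ lie between the two differences for $\pi,\pi'$ and have the same sum. So the sum of the two terms does not increase, and
$$\mathrm{val}_c(\pi)+\mathrm{val}_c(\pi')\le\mathrm{val}_c(\pi_\wedge)+\mathrm{val}_c(\pi_\vee).$$
Directly from the definition of $\varphi_e$,
$$\varphi_e(\pi_\wedge,M\cap M')\le\min\{\varphi_e(\pi,M),\varphi_e(\pi',M')\},$$
$$\varphi_e(\pi_\vee,M\cup M')=\max\{\varphi_e(\pi,M),\varphi_e(\pi',M')\}.$$
Use both relations for the edges of $I\cap I'$, and the first one for the other edges of $I\cup I'$. This gives
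$$\sum_{e\in I\cup I'}\varphi_e(\pi_\wedge,M\cap M')+\sum_{e\in I\cap I'}\varphi_e(\pi_\vee,M\cup M')\le\sum_{e\in I}\varphi_e(\pi,M)+\sum_{e\in I'}\varphi_e(\pi',M').$$
Now (i) follows from (5).

(ii) We have $g_t(I)\ge\rho_t(\emptyset,I)=0$. Supermodularity follows from (i) by choosing $M,M'$ that attain $g_t(I),g_t(I')$. The bounds on $\Delta_t$ follow from (5), since $0\le\varphi_e\le c(e)$.

(iii) A cover $Z$ of $f_{t,T}$ covers every $f_{t,M}$, so (3), (4) and (5) give $g_t(Z)=0$. By (ii),
$$g_t(I)=g_t(I)-g_t(I\cup Z)\le\sum_{e\in Z}\Delta_t(I,e).$$
The vector $x^*$ is feasible for the cut relaxation of $f_{t,T}$. By Lemma 3 it is a convex combination of incidence vectors of such covers $Z$. Averaging the last inequality proves (iii). ∎

Next we prove part **(C)**.

**Lemma 6.** *Multiplicities $\mu$ and weights $\varepsilon$ satisfying (1) and (2) can be found in polynomial time.*

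*Proof.* For each terminal $t$ we keep $h$ bins $B_{t,1},\dots,B_{t,h}\subseteq E$, initially empty. Define
$$\Psi=\sum_{t\in T}\sum_{i=1}^h2^{-i}g_t(B_{t,i}),\qquad\Gamma(e)=\sum_{t\in T}\sum_{i=1}^h2^{-i}\Delta_t(B_{t,i},e).$$
Lemma 5(ii) and (iii) give $g_t(\emptyset)\le\tau$, so the initial value $\Psi_0$ of $\Psi$ is at most $q\tau$. Start with $\mu=0$, and repeat the following while $\Psi>\Psi_0/(q2^h)$.

1. Choose an edge $e$ of positive cost that maximizes $\Gamma(e)/c(e)$, and increase $\mu(e)$ by one. An edge may be chosen more than once.
2. For each $t$, insert $e$ into $B_{t,1},B_{t,2},\dots$ in this order. Stop as soon as these insertions have lowered $\sum_ig_t(B_{t,i})$ by at least $c(e)$, or after the last bin.

*Cost.* By Lemma 5(iii), $\sum_ex^*_e\Gamma(e)\ge\Psi>0$. Edges of cost zero have $\Gamma(e)=0$. Hence $\tau>0$, and the chosen edge satisfies $\Gamma(e)/c(e)\ge\Psi/\tau$.

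Fix $t$, and let $\delta_i=\Delta_t(B_{t,i},e)$ at the start of the iteration. Suppose step 2 stops at a bin $j<h$. Then $\sum_{i\le j}\delta_i\ge c(e)$, while each $\delta_i\le c(e)$. Therefore
$$\sum_{i>j}2^{-i}\delta_i\le2^{-j}c(e)\le\sum_{i\le j}2^{-i}\delta_i .$$
So step 2 realizes at least half of the contribution of $t$ to $\Gamma(e)$. If $j=h$, it realizes all of it. The iteration thus lowers $\Psi$ by at least $\Gamma(e)/2\ge c(e)\Psi/(2\tau)$.

It follows that $c(e)\le2\tau$, and that $\Psi$ is multiplied by at most $\exp(-c(e)/(2\tau))$. All iterations except the last therefore cost at most $2\tau\ln(q2^h)$ in total. Adding the last one gives $\sum_e\mu(e)c(e)\le\beta\tau$. Every iteration enlarges some bin, so there are at most $qh|E|$ iterations.

For the final bins put $\varepsilon(t)=\frac1h\sum_ig_t(B_{t,i})$. Then $\varepsilon(T)\le2^h\Psi\le\Psi_0/q\le\tau$. This proves (1).

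*Deletions.* Fix $t$ and $Z$. Let $\sigma_i(e)$ be the total decrease of $g_t(B_{t,i})$ caused by insertions of $e$. By the stopping rule and the bound $\delta_i\le c(e)$, one execution of step 2 lowers $\sum_ig_t(B_{t,i})$ by at most $2c(e)$. Hence
$$\sum_{i=1}^h\sigma_i(e)\le2\mu(e)c(e).$$
Replay the insertions into $B_{t,i}$, skipping the edges of $Z$. Each remaining insertion is now made into a subset of the set it was originally made into. By supermodularity, it lowers $g_t$ at least as much as it did originally. Since $B_{t,i}\subseteq S$ and $g_t$ is nonincreasing,
$$g_t(S\setminus Z)\le g_t(B_{t,i}\setminus Z)\le g_t(B_{t,i})+\sum_{e\in Z}\sigma_i(e).$$
Averaging over $i$ gives (2). ∎

The remaining two lemmas are the only places where neutrality is used. The first proves part **(D)**.

**Lemma 7.** *The instance $(G',f')$ satisfies the hypotheses of Lemma 3. Every integral solution of it yields a cover of $f$ in $G$ of no greater cost.*

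*Proof.* Closed sets are preserved by union and intersection, and $d_F$ is submodular. Also, $f'(A)>0$ implies $f(A\cap V)>0$. Hence $f'$ is positively $T$-intersecting supermodular.

The head of an edge of $K$ is a terminal. The head of a link is a node $w_a$, and every positive set containing $w_a$ contains the head of $a$, which is a terminal. So the condition on heads holds.

For feasibility, take all of $K$ and $\max(f)$ copies of every link. We only need to check a set $A'\subseteq V'$ that no link covers. Let
$$A=\big(A'\cap(V\setminus W)\big)\cup\{s\in W:\ w_a\in A'\text{ for some edge $a$ leaving }s\}.$$
Consider an edge of $G$ that covers $A$.

- If it lies in $K$, it covers $A'$.
- If it is $a=sv$ with $s\in W$, then $w_a\notin A'$. So $w_av$ covers $A'$.
- If it is $e=us$ with $s\in W$, then $w_e\in A'$, because no link covers $A'$. So $uw_e$ covers $A'$.

By neutrality, $f(A'\cap V)=f(A)\le d_E(A)\le d_K(A')+d_F(A')$. Hence $f'(A')\le d_K(A')$, as required.

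Now take an integral solution. Let $J$ consist of the chosen edges of $K$, together with $e$ and $a$ for each chosen link $w_ew_a$. The cost of $J$ is at most that of the solution. Given $A\subseteq V$, form $A'$ by adding to $A$:

- the node $w_e$, for each $e=us\in J$ with $s\in A\cap W$;
- the node $w_a$, for each $a=sv$ with $s\in W$ and $v\in A$ such that $s\in A$ or $a\notin J$.

The set $A'$ is closed. No chosen link $w_ew_a$ covers it: since $a\in J$, having $w_a\in A'$ forces $s\in A$, and then $w_e\in A'$. Also, an edge of $F$ covers $A'$ only if the corresponding edge of $G$ belongs to $J$ and covers $A$. Therefore
$$f(A)\le f'(A')+d_F(A')\le d_{J\cap K}(A)+d_{J\setminus K}(A)=d_J(A).\qquad∎$$

The last lemma proves part **(E)**.

**Lemma 8.** *The optimum of $(G',f')$ is at most $\sum_{i=1}^m\lambda_{t_i}(M_i,c)$, for some distinct terminals $t_i$ and sets $M_i\subseteq T$ such that each terminal lies in at most $h$ of the sets $M_i$.*

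*Proof.* Take an optimal dual $y$ as in Lemma 3, and view its support as a forest under inclusion. Every member contains a terminal, and incomparable members share none. Join each non-leaf member to one child with the largest number of terminals. This partitions the forest into chains $P_1,\dots,P_m$, each with a leaf as its smallest member.

Choose a terminal $t_i$ in the leaf of $P_i$. These terminals are distinct. Let $M_i$ be the set of terminals in the largest member of $P_i$, which we call its top.

The tops that contain a given terminal are nested. If a top has a parent, then the parent has at least twice as many terminals, and every larger top contains that parent. So the number of terminals at least doubles from one of these tops to the next. Each terminal therefore lies in at most $\lfloor\log_2q\rfloor+1=h$ of the sets $M_i$.

Let $y^i$ be the restriction of $y$ to $P_i$. It is dual feasible. For every edge we have $\sum_i(y^i(e)-c(e))^+\le(y(e)-c(e))^+$, so $D(y)\le\sum_iD(y^i)$. It remains to show that $D(y^i)\le\lambda_{t_i}(M_i,c)$.

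Fix $i$, and put $\psi(v)=\sum_{A\in P_i:\,v\in A}y_A$ for $v\in V'$. Since $P_i$ is a chain, the total weight of its members covered by any edge $uv$ is $\partial\psi(uv)=(\psi(v)-\psi(u))^+$. Define $\pi$ on $V$ by $\pi=\psi$ on $V\setminus W$ and
$$\pi(s)=\max\big(\{0\}\cup\{\psi(w_a)-c(a):\ a\text{ leaves }s\}\big)\qquad\text{for }s\in W.$$
All members of $P_i$ contain $t_i$ and avoid $R\cup(T\setminus M_i)$, so $\pi$ is a $(t_i,M_i)$-potential. The level sets of $\pi$ and $\psi$ agree on $V\setminus W$. By neutrality, $\hat f(\pi)=\sum_{A\in P_i}y_Af(A\cap V)$. Since the members of $P_i$ are $f'$-positive,
$$D(y^i)=\hat f(\pi)-\sum_{e\in F}\partial\psi(e)-\sum_{e\in K}(\partial\pi(e)-c(e))^+ .\tag{6}$$

We compare each edge of $F$ with the corresponding edge of $G$.

- Let $a=sv$ with $s\in W$. Then $\psi(w_a)\le\pi(s)+c(a)$, so $\partial\psi(w_av)\ge(\partial\pi(a)-c(a))^+$.
- Let $e=us$ with $s\in W$. For every $a$ leaving $s$, the dual constraint of the link $w_ew_a$ gives $\psi(w_a)-\psi(w_e)\le c(e)+c(a)$. Hence $\psi(w_e)\ge\pi(s)-c(e)$, and so $\partial\psi(uw_e)\ge(\partial\pi(e)-c(e))^+$.

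Substituting in (6) and applying Lemma 4, we get $D(y^i)\le\mathrm{val}_c(\pi)\le\lambda_{t_i}(M_i,c)$. ∎

This establishes Lemmas 1 and 2, and with them Theorem 1 and Corollary 1.

## 4 Covering without neutrality (Theorem 2)

In this section we assume only the hypotheses of Theorem 2, and again write $q=|T|$. We modify the backward augmentation algorithm of [13] so that each edge of an optimal solution is charged in a limited range of iterations. We use the following result.

**Lemma 9 (Nutov [13, Corollary 3]).** *Let a function $p$ with $\max(p)\ge1$ and a graph satisfy the hypotheses of Theorem 2, and let $\mathrm{opt}(p)$ be the minimum cost of a cover of $p$. One can find in polynomial time an edge set that covers every maximizer of $p$ at least once and costs at most $4(1+\ln q)\,\mathrm{opt}(p)/\max(p)$.*

We also need a bound on the size of such an edge set.

**Lemma 10.** *In the setting of Lemma 9, an inclusion-minimal edge set that covers all maximizers of $p$ has at most $N=q(2q+1)$ edges.*

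*Proof.* Every maximizer contains a terminal. The maximizers containing a fixed terminal form a family closed under union and intersection. It suffices to show that a minimal cover $J$ of one such family has at most $2q+1$ edges.

For distinct $e,e'\in J$, minimality gives members $A,B$ covered only by $e$ and only by $e'$, respectively. An edge that covers $A\cup B$ or $A\cap B$ also covers $A$ or $B$.

If $e,e'$ have the same head, then both tails lie in $A\cup B$, so $A\cup B$ is uncovered. Suppose instead that they have the same tail, or that neither tail lies in a positive set. Then both tails are outside $A\cup B$, so neither head lies in $A\cap B$, and $A\cap B$ is uncovered. Both conclusions are impossible.

Thus $J$ has at most $q$ edges with head in $T$, at most $q$ with tail in $T$, and at most one whose tail lies in no positive set. By quasi-bipartiteness it has no other edges. ∎

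*Proof of Theorem 2.* Start with $I=\emptyset$. For $\ell=\max(f),\dots,1$, do the following if $\max(f^I)=\ell$.

Let $p=(f^I-\lfloor\ell/2\rfloor)^+$. This function and the graph $(V,E\setminus I)$ inherit the hypotheses of Theorem 2. The maximum of $p$ is $\lceil\ell/2\rceil$, and its maximizers are those of $f^I$. For each threshold $\gamma\in\{0\}\cup\{c(e):e\in E\}$, set all costs that are at most $\gamma$ to zero, apply Lemma 9 to $p$, and prune the result to an inclusion-minimal cover of the maximizers. Let $I_\ell$ be the cheapest of these sets under $c$, and add it to $I$.

After this step $\max(f^I)\le\ell-1$, so the final set $I$ covers $f$. There are at most $\max(f)\le|E|$ iterations.

Let $c_1\ge c_2\ge\cdots$ be the edge costs of an optimal cover of $f$, followed by zeros, and let $\mathrm{opt}=\sum_jc_j$. Delete from this cover its $\lfloor\ell/2\rfloor$ most expensive edges and the edges already in $I$. What remains covers $p$. For the threshold $\gamma=c_{\ell N}$, Lemmas 9 and 10 therefore give
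$$c(I_\ell)\le\frac{8(1+\ln q)}{\ell}\sum_{\ell/2<j\le\ell N}c_j\;+\;N c_{\ell N}.$$

Since the $c_j$ are nonincreasing, $\sum_{\ell\ge1}Nc_{\ell N}\le\mathrm{opt}$. A fixed index $j$ appears in the first sum only when $j/N\le\ell<2j$, and the sum of $1/\ell$ over these integers is at most $1+\ln(2N)$. Consequently
$$c(I)\le\big(1+8(1+\ln q)(1+\ln(2N))\big)\,\mathrm{opt}=O(\log^2q)\cdot\mathrm{opt}.\qquad∎$$
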